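# Truthful Strategies for Cardinality Robustness under an Arbitrary Supply Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cardinality robustness game, Alice commits to a feasible set before she learns how many of its items she may keep. We study this game when each profit is private to an agent and payments cannot wait until the cardinality is known. Without feasibility constraints, this is the auction with online supply of Babaioff, Blumrosen, and Roth (2010), who gave a constant guarantee for supply distributions with a nondecreasing hazard rate.

We determine the best guarantee, up to absolute constant factors, for every known distribution $\beta$ of the cardinality on $\{1,\dots,n\}$. It is the value $\Lambda(\beta)$ of an explicit linear program, for every matroid and every knapsack constraint that has a feasible set of size $n$. The same value gives, up to constants, the worst-case robustness of the knapsack problem against $\beta$ with public profits. For the tail $\Pr[k\ge t]=t^{-s}$, the answer is $\Theta((\log n)^{s-1})$ for fixed $0<s<1$, and it is constant for $s\ge 1$.

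We also prove a structure theorem. Take any independent priors and any mechanism that, for each cardinality, is individually rational and Bayesian incentive compatible over all nonnegative bids, with nonnegative payments. Without feasibility constraints, sending each agent to one random unit and running separate second-price auctions recovers $1/11$ of its expected profit, for all cardinalities at once. Under matroid, matching, and knapsack constraints, take-it-or-leave-it offers recover a constant fraction.

*Keywords:* Robust independence system, Randomized strategy, Knapsack problem, Online supply, Truthful mechanism

## 1. Introduction

### 1.1. Cardinality robustness in independence systems

Let $(E,\mathcal F)$ be an independence system in which every singleton is feasible, and let $p\in\mathbf R_+^E$ be a profit vector. For $X\subseteq E$, we write $X(k)$ for the $k$ most profitable items of $X$, or for $X$ itself if $|X|\le k$. Let $\mathrm{OPT}_k$ be a most profitable feasible set with at most $k$ items. In the game of Hassin and Rubinstein [7], Alice picks $X\in\mathcal F$, Bob picks $k$, and Alice receives $p(X(k))/p(\mathrm{OPT}_k)$. The payoff that she can guarantee is called the *robustness*.

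The greedy solution of a matroid has robustness $1$. For general systems, Kakimura and Makino [8] obtained robustness $1/\sqrt{\mu}$. Here the *exchangeability* $\mu=\mu(\mathcal F)$ is the least positive integer such that

$$\forall X,Y\in\mathcal F,\ \forall e\in X-Y,\ \exists Z\subseteq Y-X:\quad |Z|\le\mu,\quad (Y-Z)\cup\{e\}\in\mathcal F. \tag{1}$$

Matuschke, Skutella, and Soto [10] allowed Alice to randomize, and obtained $1/\ln 4$ for matchings and matroid intersection. Kobayashi and Takazawa [9] treated *knapsack systems*, in which $\mathcal F=\{X\mid w(X)\le 1\}$ for a weight vector $w\in[0,1]^E$. They designed a randomized strategy with robustness $\Omega(1/\log\mu)$, and found instances on which no strategy exceeds $\mathrm O(\log\log\mu/\log\mu)$.

We examine the game against one distribution at a time. Let $\beta$ be a distribution of $k$ on $[n]=\{1,\dots,n\}$, and put $\mathrm{opt}(\beta)=\sum_k\beta_k\,p(\mathrm{OPT}_k)$. A random feasible set $X$ is *$\alpha$-robust against $\beta$* if
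$$\sum_k\beta_k\,\mathbf E[p(X(k))]\ge\alpha\cdot\mathrm{opt}(\beta).$$
By the minimax theorem, the best randomized robustness of an instance is the minimum over $\beta$ of the best robustness against $\beta$, provided $n$ is at least the size of every feasible set.

### 1.2. Private profits

Suppose now that each $e\in E$ is an agent who alone knows $p_e$. Identical units arrive one by one, and the supply stops after $k$ units. Each unit must be allocated and paid for when it arrives. We call the $t$-th unit *slot $t$*.

A *mechanism* receives a bid in $\mathbf R_+$ from every agent. Possibly using randomness, it selects a feasible set of winners and gives each winner $e$ a distinct slot $t_e\in[n]$ and a price $\pi_e\ge 0$. A winner with $t_e\le k$ has utility $p_e-\pi_e$, and all other agents have utility $0$. Prices do not depend on $k$, so the mechanism is *prompt* in the sense of Cole, Dobzinski, and Fleischer [4]. All mechanisms are assumed measurable.

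Let $W_k$ be the total profit of the agents in slots $1,\dots,k$ under truthful bidding, and put $W(\beta)=\sum_k\beta_kW_k$. We use two notions of incentive compatibility.

- A mechanism is *truthful* if, for every $k$, every outcome of its random choices, and all bids of the others, bidding $p_e$ maximizes the utility of $e$ and makes it nonnegative. It is *$\alpha$-robust against $\beta$* if $\mathbf E[W(\beta)]\ge\alpha\cdot\mathrm{opt}(\beta)$ for every $p$.
- Suppose that the profits are drawn from known independent priors with finite means. A mechanism is *Bayesian* if, for every $k$ and every $v\in\mathbf R_+$, an agent with profit $v$ maximizes her expected utility by bidding $v$, and this maximum is nonnegative. The expectation is over the mechanism and the truthful bids of the others.

A truthful mechanism is Bayesian for all priors. Our strategies are truthful, whereas our main upper bound covers all Bayesian mechanisms.

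The *free* case, where $\mathcal F=2^E$ and $|E|=n$, was introduced by Babaioff, Blumrosen, and Roth [2]. For adversarial $k$, they placed the optimal truthful robustness between $\Omega(1/\log n)$ and $\mathrm O(1/\log\log n)$. Under an additional envy-freeness condition, they improved the upper bound to $\mathrm O(\log\log n/\log n)$. For a known distribution $\beta$, they obtained constant robustness when the hazard rate is nondecreasing. They also showed that deterministic mechanisms are limited to $\mathrm O(\sqrt{\log\log n/\log n})$ for some $\beta$. Heterogeneous units are studied in [5]. To our knowledge, the best guarantee for a general $\beta$ has not been determined.

### 1.3. Our results

Put $c_t=\sum_{k\ge t}\beta_k$ and $S(m)=\sum_{t\le m}c_t=\sum_k\beta_k\min\{k,m\}$. Let $\mathcal D$ be the set of vectors $\delta\in\mathbf R_+^n$ with $\sum_t\delta_t\le1$. We introduce the parameter

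$$\Lambda(\beta):=\max_{\delta\in\mathcal D}\ \min_{m\in[n]}\frac{L_\delta(m)}{S(m)},\qquad L_\delta(m):=\sum_{t=1}^n c_t\min\{1,m\delta_t\}. \tag{2}$$

It is the value of a linear program with $\mathrm O(n^2)$ variables.

Our first result is that, for every $\beta$, each of the following is $\Theta(\Lambda(\beta))$ with absolute constants (Theorems 3, 4, 8, and 13).

- The best robustness against $\beta$ of a truthful mechanism, on any given matroid or knapsack system with a feasible set of size $n$.
- The best ratio $\mathbf E[W(\beta)]/\mathbf E[\mathrm{opt}(\beta)]$ of a Bayesian mechanism on such a system, for the worst independent priors.
- The best robustness against $\beta$ with public profits, for the worst knapsack instance.

Thus private profits make every matroid of rank at least $n$ as hard as the worst knapsack instance. For knapsack systems, they cost only a constant factor in the worst case. On a general independence system, we obtain robustness $\Omega(\Lambda(\beta)/\log 2\mu)$.

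The idea behind this equivalence is that the population of agents acts as a knapsack. Reserving a fraction $1/m$ of the agents for one slot yields roughly the average of the $m$ highest profits. This choice behaves like an item of weight $1/m$, and such items form the hard instance of [9].

Our second result applies to each prior separately. In the free case, every Bayesian mechanism is matched within a factor $11$, for all $k$ at once, by separate second-price auctions on a random partition of the agents (Theorem 7). For matroids, matchings, and knapsack systems, take-it-or-leave-it offers achieve the same with a factor $250$ (Theorem 14). For a deterministic truthful mechanism, it is observed in [2] that a winner with positive utility cannot influence her slot. A Bayesian mechanism need not have this property, and Lemma 1 supplies a substitute.

Finally, we evaluate $\Lambda(\beta)$ (Theorem 12). It is bounded below by a constant on a class that contains all distributions with a nondecreasing hazard rate, and also the heavy tails $c_t=t^{-s}$ with $s\ge1$. For fixed $0<s<1$ it is $\Theta((\log n)^{s-1})$, and its minimum over all $\beta$ is $\Theta(\log\log n/\log n)$. Randomness is essential, since deterministic truthful mechanisms are limited to $2/\sqrt n$ for some $\beta$ (Proposition 5).

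### 1.4. Organization of the paper

In § 2, we analyze Bayesian mechanisms and prove the upper bounds. In § 3, we give truthful strategies for the free case and for knapsack systems, and evaluate $\Lambda(\beta)$. Section 4 treats other independence systems, and § 5 lists remaining questions.

## 2. Upper Bounds on Robustness

From now on we abbreviate $\Lambda(\beta)$ as $\Lambda$. Note that $W(\beta)$ is the sum over $t$ of $c_t$ times the profit in slot $t$.

### 2.1. The structure of Bayesian mechanisms

The next lemma replaces a Bayesian mechanism by allocation probabilities that are monotone in every slot. Condition (a) is the knapsack constraint on the population.

**Lemma 1.** *For every Bayesian mechanism, there are nondecreasing functions $y_{et}:\mathbf R_+\to\mathbf R_+$ $(e\in E,\ t\in[n])$ such that*

(a) $\sum_t\sup_v y_{et}(v)\le 1$ *for every $e$,*

(b) $\sum_e\mathbf E[y_{et}(p_e)]\le 1/3$ *for every $t$,*

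(c) $\sum_t\mathbf E[y_{et}(p_e)]\le 2\Pr[e\text{ is a winner}]$ *for every $e$, and*

(d) $\sum_{t\le k}\sum_e\mathbf E[p_e\,y_{et}(p_e)]\ge\mathbf E[W_k]/9$ *for every $k$.*

*Proof.* Fix an agent $e$, and omit it from the subscripts for now. Let $x_t(v)$ be the probability that she gets slot $t$ by bidding $v$, and put $Q_k=\sum_{t\le k}x_t$. Let $U_k(v)$ be her truthful expected utility at cardinality $k$, with $U_0=0$.

We first apply the standard argument of Myerson [11]. The function $U_k$ is a maximum of affine functions, and $Q_k(v)$ is a subgradient at $v$. Moreover, $U_k(0)=0$, because both prices and truthful expected utilities are nonnegative. Hence $Q_k$ is nondecreasing and $U_k(v)=\int_0^vQ_k$.

Define $a_t(0)=0$, and for $v>0$ define
$$a_t(v):=\frac{U_t(v)-U_{t-1}(v)}{v}=\frac1v\int_0^vx_t.$$
The numerator is $vx_t(v)$ minus the expected payment for slot $t$. Thus $0\le a_t(v)\le x_t(v)$. The function $a_t$ is locally absolutely continuous on $(0,\infty)$, and its derivative is $(x_t(v)-a_t(v))/v\ge0$ almost everywhere. Therefore $a_t$ is nondecreasing. Put $A_k=\sum_{t\le k}a_t$, so that $A_k\le Q_k\le1$.

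Next we bound the part of $Q_k$ that $A_k$ misses. For $j\in\mathbf Z$, let
$$J_j=[2^j,2^{j+1}),\qquad z_j=2\bigl(A_n(2^{j+2})-A_n(2^j)\bigr).$$
Then $\sum_jz_j\le4$. For $v\in J_j$, the inequality $vQ_k(v)\le U_k(2v)-U_k(v)$ and the monotonicity of all $a_t$ give
$$Q_k(v)\le A_k(v)+2\bigl(A_k(2v)-A_k(v)\bigr)\le A_k(v)+z_j.$$
Consequently,
$$Q_k(v)\le A_k(v)+\min\{Q_k(v),z_j\}\qquad(v\in J_j). \tag{3}$$

Let $\bar Q_{kj}=\mathbf E[Q_k(p_e)\mid p_e\in J_j]$, with value $0$ if $J_j$ has probability $0$. Define
$$b_{tj}:=\min\{\bar Q_{tj},z_j\}-\min\{\bar Q_{t-1,j},z_j\}.$$
Then $0\le b_{tj}\le\bar Q_{tj}-\bar Q_{t-1,j}$ and $\sum_{t,j}b_{tj}\le4$. For $v\in J_i$, put
$$y^-_t(v)=\frac{a_t(v)+2b_{ti}}9,\qquad y^+_t(v)=\frac{a_t(v)+2\sum_{j\le i}b_{tj}}9,$$
and put $y^-_t(0)=y^+_t(0)=0$. Clearly $y^-_t\le y^+_t$, and $y_t^+$ is nondecreasing.

The functions $y^-$ satisfy (b), because $\mathbf E[y^-_t(p_e)]\le\mathbf E[x_t(p_e)]/3$ and each slot has at most one winner. To check (d), use the concavity of the minimum:
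$$\mathbf E\bigl[p_e\min\{Q_k(p_e),z_j\}\bigm| p_e\in J_j\bigr]\le2^{j+1}\min\{\bar Q_{kj},z_j\}\le2\,\mathbf E[p_e\mid p_e\in J_j]\sum_{t\le k}b_{tj}.$$
With (3), this gives $\mathbf E[p_eQ_k(p_e)]\le9\sum_{t\le k}\mathbf E[p_ey_t^-(p_e)]$. Summing over the agents proves (d) for $y^-$.

The functions $y^+$ satisfy (a), since $(1+2\cdot4)/9=1$. To check (c), let $v\in J_i$. By telescoping, $\sum_{j\le i-2}z_j\le4A_n(v)\le4Q_n(v)$. Also $\bar Q_{n,i-1}\le Q_n(v)$. Hence
$$\sum_t\sum_{j\le i}b_{tj}=\sum_{j\le i}\min\{\bar Q_{nj},z_j\}\le5Q_n(v)+\bar Q_{ni}.$$
Taking expectations yields $\sum_t\mathbf E[y^+_t(p_e)]\le\frac{13}9\mathbf E[Q_n(p_e)]$, which implies (c).

It remains to combine the two families. Fix $t$. If $\sum_e\mathbf E[y^-_{et}(p_e)]=0$, set $y_{et}=0$ for all $e$. Otherwise, choose $r\ge0$ and a function $\chi:\mathbf R_+\to[0,1]$, equal to $0$ below $r$ and to $1$ above $r$, so that $y_{et}:=\chi\,y^+_{et}$ satisfies
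$$\sum_e\mathbf E[y_{et}(p_e)]=\sum_e\mathbf E[y^-_{et}(p_e)].$$
This is possible because $y^-\le y^+$. The functions $y_{et}$ are nondecreasing and satisfy (a), (b), and (c). Finally, $(v-r)\bigl(y_{et}(v)-y^-_{et}(v)\bigr)\ge0$ for all $v$. Taking expectations and summing over $e$ gives $\sum_e\mathbf E[p_ey_{et}(p_e)]\ge\sum_e\mathbf E[p_ey^-_{et}(p_e)]$, so (d) holds as well. □

### 2.2. Upper bounds in terms of $\Lambda$

We use the following elementary estimate twice.

**Lemma 2.** *Let $R$ contain each item of $Y$ independently with probability $\theta$, and let $q$ be a positive integer. Then*
$$\mathbf E[p(R(q))]\ge\frac{q}{q+\theta|Y|}\cdot\theta\,p(Y).$$

*Proof.* For nonempty $R$, we have $p(R(q))\ge p(R)\min\{1,q/|R|\}\ge p(R)\,q/(q+|R|-1)$. Given $e\in R$, the mean of $|R|-1$ is at most $\theta|Y|$. Apply Jensen's inequality to the contribution of each $e$. □

Both upper bounds come from one dual solution of (2). Since $L_\delta(m)$ is concave in $\delta$, the minimax theorem gives $h_1,\dots,h_n\ge0$ such that $\sum_mh_mS(m)=1$ and $\sum_mh_mL_\delta(m)\le\Lambda$ for all $\delta\in\mathcal D$. Define
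$$f(k)=\sum_mh_m\min\{k,m\},\qquad\varphi(x)=\sum_mh_m\min\{1,mx\}.$$
In this notation,
$$\sum_k\beta_kf(k)=1,\qquad\sum_tc_t\,\varphi(\delta_t)\le\Lambda\quad(\delta\in\mathcal D). \tag{4}$$

The first construction follows the instance of Kobayashi and Takazawa [9], in which the items of each type fill the knapsack exactly. We take the profits from (4).

**Theorem 3.** *For every $\beta$, there is a knapsack instance with public profits, whose largest feasible set has size $n$, on which every randomized strategy has robustness at most $\Lambda$ against $\beta$.*

*Proof.* For each $m\in[n]$, create $m$ items of weight $1/m$ and profit $\varphi(1/m)=f(m)/m$. The items of weight $1/k$ show that $p(\mathrm{OPT}_k)\ge f(k)$, so $\mathrm{opt}(\beta)\ge1$. List the weights of a feasible set $X$ in nonincreasing order of profit, and pad the list with zeros. This gives a vector $\delta\in\mathcal D$, and $\sum_k\beta_kp(X(k))=\sum_tc_t\varphi(\delta_t)\le\Lambda$. □

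**Theorem 4.** *Let $(E,\mathcal F)$ be an independence system with a feasible set of size $n$. For every $\beta$, there are independent priors with $\mathbf E[\mathrm{opt}(\beta)]>0$ under which every Bayesian mechanism satisfies*
$$\mathbf E[W(\beta)]\le18\Lambda\cdot\mathbf E[\mathrm{opt}(\beta)].$$
*In particular, every truthful mechanism has robustness at most $18\Lambda$ against $\beta$.*

*Proof.* Let $B$ be a feasible set of size $n$, and put $g_i=\sum_{m\ge i}h_m$. Each agent in $B$ independently receives the profit $g_i$ for a uniformly random $i\in[n]$. The other agents have profit $0$. For $u\ge0$, let $m(u)=|\{i\mid g_i>u\}|$. This function takes the value $m\in[n]$ on an interval of length $h_m$.

The number $N(u)$ of profits above $u$ is binomial with parameters $n$ and $m(u)/n$. Lemma 2 with unit profits gives $\mathbf E[\min\{k,N(u)\}]\ge\frac12\min\{k,m(u)\}$. Integrating over $u$, we obtain $\mathbf E[p(\mathrm{OPT}_k)]\ge f(k)/2$. Thus $\mathbf E[\mathrm{opt}(\beta)]\ge1/2$.

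Now take the functions of Lemma 1 and put $\delta_t=\frac1n\sum_{e\in B}\sup_vy_{et}(v)$. By (a), we have $\delta\in\mathcal D$. By (b) and the definition of $\delta_t$,
$$\sum_e\mathbf E[p_ey_{et}(p_e)]=\int_0^\infty\sum_e\mathbf E\bigl[y_{et}(p_e)\mathbf 1_{p_e>u}\bigr]\,du\le\int_0^\infty\min\{1,m(u)\delta_t\}\,du=\varphi(\delta_t).$$
Hence (d) and (4) give $\mathbf E[W(\beta)]\le9\sum_tc_t\varphi(\delta_t)\le9\Lambda$. □

Deterministic mechanisms can be far weaker.

**Proposition 5.** *In the free case with $c_t=1/\sqrt n$ for $2\le t\le n$, every deterministic truthful mechanism has robustness at most $2/\sqrt n$ against $\beta$.*

*Proof.* We recall two observations from [2]. Fix the bids of all agents but $e$. Truthfulness for $k=n$ implies that all winning bids of $e$ pay the same price $\pi$. Moreover, if a bid $v>\pi$ wins slot $t$, then so does every higher bid. Indeed, the higher bid must also win. If the slots differed, the type with the later slot would misreport when $k$ equals the earlier slot.

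Let $V\subseteq[1,2]$ have $n+1$ elements. In at most $n(n+1)^{n-1}$ vectors of $V^E$ does some winner pay exactly her bid. Choose $p\in V^E$ for which this does not happen. If some agent wins a slot $t\ge2$ at $p$, let her profit tend to infinity. She keeps her slot, and $W(\beta)/\mathrm{opt}(\beta)$ tends to $1/\sqrt n$. Otherwise $W(\beta)\le2$, while $\mathrm{opt}(\beta)\ge S(n)\ge\sqrt n$. □

## 3. Randomized Strategies

All our strategies are truthful for the same reason. Fix the random choices and the bids of the others. Then an agent either cannot win, or faces one slot and one nonnegative price. She wins that slot at that price if her bid is higher, and loses if it is lower. Truthful bidding is therefore optimal for every $k$.

### 3.1. Separate second-price auctions

In this subsection we consider the free case. Let $\delta_{et}\ge0$ satisfy $\sum_t\delta_{et}\le1$ for every agent $e$.

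**Strategy 1.** Independently send each agent $e$ to at most one slot, choosing slot $t$ with probability $\delta_{et}$. Sell each slot by a second-price auction among the agents sent to it.

Second-price auctions on a fixed partition appear in [2] as an example of a truthful mechanism. With suitable probabilities, they are optimal up to a constant factor in two senses.

**Theorem 6.** *In the free case, Strategy 1 with $\delta_{et}=\delta_t$ for an optimal solution $\delta$ of (2) is $(1-1/\mathrm e)\Lambda$-robust against $\beta$.*

*Proof.* Suppose that exactly $m\ge1$ agents have profit above $u$. Slot $t$ goes to one of them with probability $1-(1-\delta_t)^m\ge(1-1/\mathrm e)\min\{1,m\delta_t\}$. So level $u$ contributes at least $(1-1/\mathrm e)L_\delta(m)$ to $\mathbf E[W(\beta)]$, and exactly $S(m)$ to $\mathrm{opt}(\beta)$. Integrate over $u$. □

**Theorem 7.** *In the free case, fix independent priors and a Bayesian mechanism. There are probabilities $\delta_{et}$ such that, for every $k$, the expected value of $W_k$ under Strategy 1 is at least $1/11$ of its expected value under the given mechanism.*

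*Proof.* Take the functions of Lemma 1 and put $\delta_{et}=\sup_vy_{et}(v)$, which is allowed by (a). For a slot $t$ and a level $u$, let $\sigma=\sum_e\mathbf E[y_{et}(p_e)\mathbf 1_{p_e>u}]$. By (b), $\sigma\le1/3$. The profit in slot $t$ exceeds $u$ with probability
$$1-\prod_e\bigl(1-\delta_{et}\Pr[p_e>u]\bigr)\ge1-\exp(-\sigma)\ge\tfrac56\sigma.$$
Hence its mean is at least $\frac56\sum_e\mathbf E[p_ey_{et}(p_e)]$. The claim follows from (d), since $5/54>1/11$. □

### 3.2. A truthful strategy for the knapsack problem

The strategy in this subsection depends on $\beta$ and on the weights, but uses no prior on the profits.

**Theorem 8.** *For every knapsack system and every $\beta$, there is a truthful mechanism with robustness at least $\Lambda/480$ against $\beta$.*

We sell the slots in blocks. The next lemma converts an optimal solution of (2) into block form. Throughout, $K_b=0$ for $b\le0$.

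**Lemma 9.** *There are powers of two $1\le K_1<\dots<K_r\le n$ and numbers $\gamma_b>0$, $\Delta_b\ge0$ such that $c_{K_b}\ge\gamma_b$, $\sum_b\gamma_b\le2$, $\sum_b\Delta_b\le1$, and*
$$\sum_{b:\,K_{b-1}\le m}\gamma_b\min\{K_b,m\Delta_b\}\ge\frac\Lambda8\,S(m)\qquad(m\in[n]). \tag{5}$$

*Proof.* For an integer $i\ge0$, let $\kappa_i$ be the largest power of two $\kappa\le n$ with $c_\kappa\ge2^{-i}$. Let $K_1<\dots<K_r$ be the distinct values of $\kappa_i$. Put $\gamma_b=2^{-i}$ for the least $i$ with $\kappa_i=K_b$. Then $c_{K_b}\ge\gamma_b$, $\gamma_1=1$, and $\gamma_{b+1}\le\gamma_b/2$.

For a slot $t$ with $c_t>0$, take the least $i\ge 0$ with $c_t\ge2^{-i}$, and put $t$ in the class $I_b$ for which $K_b=\kappa_i$. Every $t\in I_b$ satisfies $t<2K_b$ and $c_t<2\gamma_b$. Let $\delta$ be optimal in (2), and put $D_b=\sum_{t\in I_b}\delta_t$. Then
$$\Lambda S(m)\le L_\delta(m)\le4\sum_b\gamma_b\min\{K_b,mD_b\}. \tag{6}$$

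Define $\Delta_b=\frac12\sum_{j\ge b}(\gamma_j/\gamma_b)D_j$. Since $\sum_{b\le j}\gamma_j/\gamma_b\le2$, we have $\sum_b\Delta_b\le1$. Since $\Delta_b\ge D_b/2$, each term in (5) is at least half of the corresponding term of the sum in (6). This proves (5) if its sum includes every block. Otherwise, its last index $b$ satisfies $K_b>m$. Its last term then equals
$$\gamma_bm\Delta_b=\tfrac12\sum_{j\ge b}\gamma_jmD_j,$$
which accounts for all terms of (6) with $j\ge b$. □

*Block $b$* consists of the slots $K_{b-1}+1,\dots,K_b$. It has $q_b:=K_b-K_{b-1}\ge K_b/2$ slots, and each of them has $c_t\ge\gamma_b$. Blocks with $\Delta_b=0$ stay empty and are omitted from the estimates. For the other blocks, put $M_b=\lceil K_b/\Delta_b\rceil$, so that
$$K_b\le\Delta_bM_b\le2K_b\le4q_b. \tag{7}$$

A *block auction* is the following form of the Vickrey–Clarke–Groves mechanism. It takes a group $G$ of agents and a downward-closed family of *admissible* subsets of $G$, each of size at most $q_b$. The family must not depend on the bids in $G$. The auction selects an admissible set of maximum total bid, breaking ties by a fixed order of the sets. It assigns the winners to the slots of the block in a fixed order of the agents. A winner $e$ pays
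$$\max_{A\not\ni e}p(A)-\max_{A\ni e}p(A-\{e\})\ge0,$$
where $A$ ranges over the admissible sets and $p$ denotes the bids. This price is her threshold for winning. The selected set is the same for all her winning bids, and hence so is her slot. The auction is therefore truthful.

For the analysis, fix $p$. Let $F$ be the least concave majorant of $k\mapsto p(\mathrm{OPT}_k)$ on $\{0,\dots,n\}$, extended as a constant beyond $n$. We can write $F(k)=\sum_{m=1}^n\eta_m\min\{k,m\}$ with $\eta_m\ge0$. Then
$$\sum_m\eta_mS(m)\ge\mathrm{opt}(\beta),\qquad\sum_m\eta_m=p(\mathrm{OPT}_1), \tag{8}$$
where the equality follows from $p(\mathrm{OPT}_k)\le k\,p(\mathrm{OPT}_1)$.

**Lemma 10.** *For integers $0\le z\le M$, every independence system has a feasible set $Y$ with $|Y|\le M$ and $p(Y)-p(Y(z))\ge\frac12\bigl(F(M)-F(z)\bigr)$.*

*Proof.* We may assume $z\le M\le n$. Every feasible $Y$ has $p(Y(z))\le F(z)$. If $F(M)=p(\mathrm{OPT}_M)$, take $Y=\mathrm{OPT}_M$.

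Otherwise, let $M'<M<M''$ be the nearest points $k$ on either side with $F(k)=p(\mathrm{OPT}_k)$. Between them, $F$ is linear with a slope $\sigma>0$. A feasible set with fewer than $M''$ items has profit at most $F(M'')-\sigma$. Hence $\mathrm{OPT}_{M''}$ has exactly $M''$ items, each of profit at least $\sigma$.

For $Y=\mathrm{OPT}_{M''}(M)$, the difference $p(Y)-p(Y(z))$ is thus at least $(M-z)\sigma$. For $Y=\mathrm{OPT}_{M'}$, it is at least $\max\{0,F(M')-F(z)\}$. These two bounds add up to at least $F(M)-F(z)$, so one of the two sets works. □

**Strategy 2.** With probability $1/2$, sell only slot $1$, by a second-price auction among all agents. Otherwise, independently send each agent to at most one group, choosing $G_b$ with probability $\Delta_b$. Sell block $b$ to $G_b$ by a block auction in which $A$ is admissible if $|A|\le q_b$ and $w(A)\le\Delta_b$.

*Proof of Theorem 8.* Strategy 2 is truthful, and its winners are feasible because $\sum_b\Delta_b\le1$.

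Consider block $b$ in the second branch. Take $Y$ from Lemma 10 with $M=M_b$ and $z=\lfloor1/\Delta_b\rfloor$. Let $Y'$ consist of the items of $Y$ with weight at most $\Delta_b$. At most $z$ items are left out, so $p(Y')\ge\frac12(F(M_b)-F(z))$.

Give each $e\in Y'$ the load $\ell_e=1/q_b+w_e/\Delta_b\le2$. By (7), $\Delta_b\,\ell(Y')\le5$. Let $R=Y'\cap G_b$. Every singleton in $R$ is admissible, and so is every subset of $R$ with load at most $1$. Start from the singletons and merge two parts whenever their union is admissible. At the end, at most one part has load at most $1/2$, so there are at most $2\ell(R)+1$ parts.

The block auction therefore obtains profit at least $p(R)/(2\ell(R)+1)$. Given $e\in R$, the mean of $\ell(R)$ is at most $7$. By Jensen's inequality, the expected profit of the block is at least
$$\frac{\Delta_b}{15}\,p(Y')\ge\frac{\Delta_b}{30}\bigl(F(M_b)-F(z)\bigr)\ge\frac1{30}\sum_m\eta_m\bigl(\min\{K_b,m\Delta_b\}-1\bigr).$$
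Multiply by $\gamma_b$ and sum over $b$. By Lemma 9 and (8), the second branch has
$$\mathbf E[W(\beta)]\ge\frac\Lambda{240}\,\mathrm{opt}(\beta)-\frac1{15}\,p(\mathrm{OPT}_1).$$
The first branch has $W(\beta)=p(\mathrm{OPT}_1)$. Averaging the two branches proves the theorem. □

The set $X$ of winners satisfies $p(X(k))\ge W_k$, so a mechanism is also a strategy for public profits. Together with Theorems 3 and 4, this gives the following.

**Corollary 11.** *For every $\beta$, the worst-case robustness of the knapsack problem against $\beta$ with public profits is $\Theta(\Lambda)$. So is the best truthful robustness against $\beta$ on each knapsack system with a feasible set of size $n$. The constants are absolute.*

### 3.3. The value of $\Lambda$

Let $H=\sum_{t=1}^n1/t$.

**Theorem 12.** *The following hold.*

(i) *If $t\,c_t$ is nonincreasing for $t\ge T$, where $T\in[n]$, then $\Lambda\ge c_T/4$.*

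(ii) *If $c_t=t^{-s}$ on $[n]$ with $0<s<1$, then $\frac{1-s}4H^{s-1}\le\Lambda\le\frac1sH^{s-1}$.*

(iii) *The minimum of $\Lambda$ over all distributions on $[n]$ is $\Theta(\log\log n/\log n)$.*

*Proof.* (i) Put $\delta_t=1/(2T)$ for $t\le T$ and $\delta_t=T/(2t^2)$ for $t>T$. Then $\delta\in\mathcal D$. For $m\le2T$, the first $T$ slots give $L_\delta(m)\ge mc_T/2\ge c_TS(m)/2$.

For $m>2T$, let $u=\lfloor\sqrt{mT/2}\rfloor$ and $\lambda=\ln\frac{u+1}{T+1}$. We have $T\le u\le m$ and $L_\delta(m)\ge S(u)$. From $m<2(u+1)^2/T$, we get $m/u\le8(u+1)/(T+1)$. The assumption now gives
$$S(u)\ge uc_u(1+\lambda),\qquad S(m)-S(u)\le uc_u\ln(m/u)\le uc_u(3+\lambda).$$
Thus $S(m)\le4S(u)\le4L_\delta(m)$.

(ii) Define $\delta^*\in\mathcal D$ by $\delta^*_t=\frac1{2tH}+\frac12\mathbf 1_{t=1}$, and put $a=m/(2H)$. If $a<1$, slot $1$ gives $L_{\delta^*}(m)\ge1/2$. If $a\ge1$, then $L_{\delta^*}(m)\ge S(\lfloor a\rfloor)\ge\lfloor a\rfloor^{1-s}$. In both cases $L_{\delta^*}(m)\ge a^{1-s}/2$. The lower bound follows from $S(m)\le m^{1-s}/(1-s)$.

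For the upper bound, choose $h_m\ge0$ with $\sum_mh_m\min\{k,m\}=k^s$ for $k\in[n]$. By concavity, $\sum_mh_m\min\{x,m\}\le x^s$ for all real $x\ge0$. Hence, for every $\delta\in\mathcal D$, Hölder's inequality gives
$$\sum_mh_mL_\delta(m)\le\sum_tt^{-s}\delta_t^{1-s}\le H^s.$$
On the other hand, $\sum_mh_mS(m)=\sum_tt^{-s}\bigl(t^s-(t-1)^s\bigr)\ge sH$.

(iii) The upper bound is (ii) with $s=1/\ln H$, for large $n$. For the lower bound, use $\delta^*$ and $a$ again. If $m\le\sqrt H$, then $L_{\delta^*}(m)/S(m)\ge1/(2\sqrt H)$. Otherwise, Chebyshev's sum inequality gives
$$\frac{L_{\delta^*}(m)}{S(m)}\ge\frac1m\sum_{t=1}^m\frac a{a+t}\ge\frac1{2H}\ln\frac m{a+1}\ge\frac1{2H}\ln\frac{\sqrt H}2.\qquad\square$$

Part (i) with $T=1$ covers $c_t=t^{-s}$ for all $s\ge1$. It also covers a nondecreasing hazard rate $\beta_t/c_t$. In that case, let $T$ be the first $t$ at which the hazard rate is at least $1/(t+1)$. Then $t\,c_t$ is nonincreasing from $T$ on, and $c_T\ge(1-1/T)^{T-1}\ge1/\mathrm e$. Since $\delta^*$ does not depend on $\beta$, the order in (iii) also holds in the free case with adversarial $k$.

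## 4. Extension to General Independence Systems

### 4.1. A bound in terms of the exchangeability

A general system has no capacity that can be divided among the blocks. Instead, we leave gaps between the blocks that we use, so that earlier winners exclude few later candidates. Let $d=\lceil\log_2\mu\rceil+3$.

**Strategy 3.** Choose a residue modulo $d$ uniformly at random, and call block $b$ *active* if $b$ has this residue. Independently send each agent to at most one group, choosing $G_b$ with probability $\Delta_b/2$. Sell the active blocks in increasing order by block auctions. In block $b$, a set $A\subseteq G_b$ is admissible if $|A|\le q_b$ and $A\cup X\in\mathcal F$, where $X$ is the set of earlier winners.

**Theorem 13.** *For every independence system with exchangeability $\mu$ and every $\beta$, Strategy 3 is truthful and has robustness at least $\Lambda/(384d)=\Omega(\Lambda/\log2\mu)$ against $\beta$.*

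*Proof.* The admissible sets of a block depend only on the bids in earlier groups, so the strategy is truthful.

Condition on block $b$ being active, and put $z=\mu K_{b-d}$. The earlier winners satisfy $|X|\le K_{b-d}$. Since the $K_j$ at least double, $2z\le K_{b-1}/2$. Take $Y$ from Lemma 10 with the parameters $2z$ and $M_b$.

Condition further on $G_1,\dots,G_{b-1}$, which determine $X$. Insert the items of $X$ into $Y$ one at a time by (1). This yields a set $Z\subseteq Y-X$ with $|Z|\le z$ and $X\cup(Y-Z)\in\mathcal F$. Put
$$Y'=Y-Z-(G_1\cup\dots\cup G_{b-1}).$$
Each agent of $Y'$ joins $G_b$ independently with conditional probability at least $\Delta_b/2$. Every subset of $Y'\cap G_b$ with at most $q_b$ agents is admissible. By Lemma 2 with $\theta=\Delta_b/2$ and by (7), the conditional expected profit of the block is at least $\Delta_b\,p(Y')/6$.

We now average over the earlier groups. Each agent avoids them with probability at least $1/2$. So if $Y$ has $N$ items of profit above $u$, then $Y'$ has at least $\max\{0,N/2-z\}$ such items in expectation. Integration over $u$ gives
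$$\mathbf E[p(Y')]\ge\tfrac12\bigl(p(Y)-p(Y(2z))\bigr)\ge\tfrac14\bigl(F(M_b)-F(2z)\bigr).$$
For $m\ge K_{b-1}$, we have $\min\{m,M_b\}-\min\{m,2z\}\ge\frac12\min\{m,M_b\}$. The expected profit of an active block $b$ is therefore at least
$$\frac1{48}\sum_{m\ge K_{b-1}}\eta_m\min\{K_b,m\Delta_b\}.$$
Each block is active with probability $1/d$. Multiply by $\gamma_b/d$, sum over $b$, and apply (5) and (8). □

By Theorem 4, this bound is tight up to a constant whenever $\mu$ is bounded and there is a feasible set of size $n$. This includes matroids, matchings, and matroid intersection.

### 4.2. Comparison with Bayesian mechanisms

Finally, we extend Theorem 7. Lemma 1 gives allocation probabilities that are feasible in expectation. Converting such probabilities into sequential offers is a known technique [1, 3]. We use the following special case of the greedy online contention resolution schemes of Feldman, Svensson, and Zenklusen [6].

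> Let $\mathcal F$ be a matroid, the matchings of a graph, or a knapsack system. Suppose that $4x$ is in the convex hull of the characteristic vectors of the feasible sets. Let $R$ contain each $e$ independently with probability $x_e$. Then there is a random independence system $\mathcal F_x\subseteq\mathcal F$, independent of $R$, such that every $e$ is *selectable* with probability at least $1/3$. Here $e$ is selectable if $I\cup\{e\}\in\mathcal F_x$ for all $I\in\mathcal F_x$ with $I\subseteq R-\{e\}$.

**Theorem 14.** *Let $\mathcal F$ be a matroid, the matchings of a graph, or a knapsack system. Fix independent priors and a Bayesian mechanism. There is a truthful mechanism, making at most one take-it-or-leave-it offer to each agent, whose expected value of $W_k$ is at least $1/250$ of that of the given mechanism for every $k$.*

*Proof.* Take the functions of Lemma 1, and put $\delta_{et}=\sup_vy_{et}(v)$. Independently give each agent $e$ at most one slot, choosing $t$ with probability $\delta_{et}/8$. If she is given slot $t$, draw $u_e$ uniformly from $(0,\delta_{et})$. Say that she *requests* the slot if her bid $v$ satisfies $y_{et}(v)>u_e$. Her price is the infimum of such bids.

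Given $p_e$, agent $e$ requests slot $t$ with probability $y_{et}(p_e)/8$. Let $x_e$ be the overall probability that she makes a request. By (c), $4x_e$ is at most her probability of winning in the given mechanism. The convex hull above is downward closed in $\mathbf R_+^E$, so it contains $4x$.

Draw $\mathcal F_x$ and process the agents in a fixed order. Grant a request if the slot is still free and the set of winners remains in $\mathcal F_x$. Since $y_{et}$ is nondecreasing, this mechanism is truthful.

Condition on $p_e$ and on $e$ requesting slot $t$. She is selectable with probability at least $1/3$. By (b), some other agent requests slot $t$ with probability at most $1/24$. So her request is granted with probability at least $7/24$. By (d), for every $k$ we recover at least the fraction
$$\frac7{24}\cdot\frac18\cdot\frac19>\frac1{250}$$
of the original expected profit. □

## 5. Concluding Remarks

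We have shown that one parameter $\Lambda(\beta)$ governs, up to constants, both the knapsack problem with public profits and matroid or knapsack systems with private profits. We did not optimize the constants.

Several questions remain. For unbounded exchangeability, Theorems 4 and 13 leave a gap of order $\log\mu$. Strategy 2 solves knapsack problems exactly, and we make no claim about its running time. Lemma 1 needs independent priors and incentive constraints for all nonnegative bids, so correlated profits and finite bid spaces are not covered. It would also be interesting to know which constraints beyond those of Theorem 14 allow every Bayesian mechanism to be replaced by a truthful one at a constant loss.
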